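# Optimal Convergence Rates of Reservoir Computing to Recurrent Kernels at Every Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

The inner product of two large random reservoirs approximates a deterministic Recurrent Kernel. For $N$ neurons and $t$ time steps, Dong, Ohana, Rafayelyan and Krzakala bounded the error under the assumption that the weights are redrawn at every step. At large gain, their bound grows exponentially with $t$. We prove three results for a class of activations that includes tanh and erf, at every gain and for all inputs with norms in a fixed positive range. a) With redrawn weights, the error is $O(\sqrt{t/N})$. b) With fixed weights, it is $O(t^{3/2}/\sqrt N)$, even if the inputs are chosen in closed loop. c) Both rates are optimal in the chaotic regime, the second one over closed-loop inputs. Among smooth bounded odd activations, our class is exactly the one for which such bounds hold at every gain. The upper bounds also hold for Random Fourier Features.

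## 1 Introduction

Reservoir Computing (RC) drives a random recurrent network with a time series and trains a linear readout [1]. As the network grows, inner products between its states approach a Recurrent Kernel (RK) [2]. This limit is used both as an algorithm [3] and as a tool to locate the transition to chaos [4]. In both cases one needs to know for how long a finite reservoir stays close to it.

Dong, Ohana, Rafayelyan and Krzakala [3, Theorem 1] bounded the error at time $t$ by a quantity of order
$$(1+\Lambda+\dots+\Lambda^{t-1})\sqrt{\log(t/\delta)/N}$$
with probability $1-\delta$. Here $\Lambda$ is the squared gain times a Lipschitz constant of the one-step kernel. Their proof redraws the weights at each step, and for $\Lambda>1$ the bound is uninformative after $O(\log N)$ steps. Their simulations show convergence with fixed weights and at large gain.

Fixed weights have been treated by Gaussian conditioning [5]. Yang [6] obtains the limit for fixed $t$. Agazzi, Mosig García and Trevisan [7] prove the rate $N^{-1/2}$, with a constant that depends on the unrolled network. Reeves [8] gives explicit bounds for general first-order iterations, which are exponential in $t$ and involve the condition number of the limiting covariance. Li and Wei [9] reach polynomially many iterations for particular message passing algorithms in spiked models. Seleznova [10] studies how long the infinite-width description lasts for linear recurrences.

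A reservoir with redrawn weights is also a deep feed-forward network. For smooth bounded activations, the kernel approximation theorem of Daniely, Frostig and Singer [11] requires a width exponential in the depth. For ReLU, a quadratic width suffices. At criticality, Hanin [12] shows that finite-width corrections are organized by the depth-to-width ratio.

In the chaotic regime nearby states separate exponentially fast [13], so an exponential loss may seem unavoidable. We show that it can be avoided. When two states are close, the sampling error on their distance is proportional to that distance, and the kernel recursion does not amplify such relative errors.

**Main contributions —** We first prove that the kernel recursion is stable for relative errors, with a constant independent of time. The main ingredient is the Schwarz–Pick lemma, applied to the power series of the kernel [11]. On real correlations, the resulting metric is that of Fisher's classical $z$-transform.

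We then derive the bounds
$$\sqrt{\frac{t\log(1/\delta)}{N}}\quad\text{(redrawn weights)},\qquad t\sqrt{\frac{t+\log(1/\delta)}{N}}\quad\text{(fixed weights)}.$$
They require no noise in the dynamics, no randomness of the inputs and no restriction on the gain. They improve further when the two input sequences differ regularly.

Finally, we prove matching lower bounds in $t$, $N$ and $\delta$. These show that redrawing is not harmless over long times: the worst-case horizon has order $N$ with redrawn weights, and at most $\sqrt N$ with fixed ones.

## 2 Recurrent Kernels and relative errors

**Reservoir Computing.** Let $W=[W_{\rm res},W_{\rm in}]\in\mathbb R^{N\times(N+d)}$ have i.i.d. standard Gaussian entries. Two reservoirs start from $x_0=y_0=0$, receive inputs $i_s,j_s\in\mathbb R^d$, and evolve by
$$x_{s+1}=\frac{f(Wu_s)}{\sqrt N},\qquad y_{s+1}=\frac{f(Wv_s)}{\sqrt N},\qquad u_s=(\sigma x_s,i_s),\quad v_s=(\sigma y_s,j_s).$$
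The gain $\sigma>0$ is the parameter $\sigma_r$ of [3], and the input scale is absorbed into the inputs. A Gaussian bias corresponds to a constant input coordinate. The weights are *fixed* if the same $W$ is used throughout, and *redrawn* if each step uses an independent copy.

**The Recurrent Kernel.** For a $2\times2$ covariance $\Sigma$, set $\Phi(\Sigma)=\mathbb E[f(h)f(h)^\top]$ with $h\sim\mathcal N(0,\Sigma)$. Let $U_s$ be the Gram matrix of $(i_s,j_s)$, and define
$$\Psi_s(K)=\Phi(\sigma^2K+U_s),\qquad K_0=0,\qquad K_{s+1}=\Psi_s(K_s),\qquad k_t=(K_t)_{12}.$$
This is the kernel of [3], with the two norms iterated alongside the inner product as in its supplementary material. We study the error
$$\mathrm{Err}_t=|\langle x_t,y_t\rangle-k_t|.$$
The norms evolve through the function $V(q)=\mathbb E f(\sqrt q Z)^2$, where $Z\sim\mathcal N(0,1)$.

**Closed-loop inputs.** With fixed weights, we allow $(i_s,j_s)$ to be any measurable function of independent randomness and of the earlier products
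$$W_{\rm res}x_{s'},\quad W_{\rm res}y_{s'},\quad W_{\rm in}i_{s'},\quad W_{\rm in}j_{s'}\qquad(s'<s).$$
This includes deterministic inputs and feedback from the states. The kernel is computed from the inputs actually fed.

**Relative errors.** For $K\succeq0$ and real symmetric $H$, let
$$\|H\|_K=\inf\{\varepsilon\ge0:\ -\varepsilon K\preceq H\preceq\varepsilon K\}.$$
If $K\succ0$, this equals $\|K^{-1/2}HK^{-1/2}\|_{\rm op}$, a formula that we also use for complex symmetric $H$. Increasing $K$ can only decrease this norm.

## 3 Convergence theorems and time horizons

### 3.1 Convergence rates

We work under three assumptions.

- **(A1)** The activation $f$ is odd, nonzero and $C^2$, and $f,f',f''$ are bounded.
- **(A2)** The ratio $V(q)/q$ is non-increasing.
- **(A3)** The inputs satisfy $0<m\le\|i_s\|,\|j_s\|\le M$.

Assumption (A2) holds if $|f(h)/h|$ is non-increasing for $h>0$, so it covers tanh, erf and arctan. The lower bound in (A3) is automatic when there is a bias. Positive constants $c,C$ may change from line to line and depend only on $f,\sigma,m,M$. We write $\ell=\log(1/\delta)$, with $\delta\le1/2$.

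Call a time $s$ *separating* if $\min(\|i_s-j_s\|,\|i_s+j_s\|)\ge m$. Let $\tau$ be one plus the length of the longest run of non-separating times in $\{1,\dots,t-1\}$. For all inputs, $1\le\tau\le t$.

**Theorem 1 (Redrawn weights).** *Assume (A1)–(A3). For every gain, all $t,N,d\ge1$ and all deterministic inputs, with probability at least $1-\delta$,*
$$\mathrm{Err}_t\le C\sqrt{\frac{\tau\ell}{N}}\le C\sqrt{\frac{t\ell}{N}}.$$

**Theorem 2 (Fixed weights).** *Assume (A1)–(A3). For every gain, all $t,N,d\ge1$ and all closed-loop inputs, with probability at least $1-\delta$,*
$$\mathrm{Err}_t\le C\tau\sqrt{\frac{t+\ell}{N}}\le Ct\sqrt{\frac{t+\ell}{N}}.$$

The proofs use two propositions, established in Appendices A and B. Put $\kappa=\sup|f|$ and $R^2=\sigma^2\kappa^2+M^2$, so that $\|u_s\|,\|v_s\|\in[m,R]$.

**Proposition 1 (One update).** *Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$. For $u,v$ with norms in $[m,R]$ and Gram matrix $\Sigma$, put*
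$$X_r=\begin{pmatrix}f(\langle g_r,u\rangle)\\ f(\langle g_r,v\rangle)\end{pmatrix},\qquad \varepsilon(u,v)=\Big\|\frac1N\sum_{r=1}^NX_rX_r^\top-\Phi(\Sigma)\Big\|_{\Phi(\Sigma)}.$$

*(a) For each pair $u,v$ and all $a>0$, $\ \mathbb P(\varepsilon(u,v)>a)\le Ce^{-cN\min(a,a^2)}$.*

*(b) If $n+\ell\le N$, then $\sup_{u,v}\varepsilon(u,v)\le C\sqrt{(n+\ell)/N}$ with probability at least $1-\delta$.*

Let $\mathcal K$ be the set of positive semidefinite $2\times2$ matrices with diagonal entries at most $\kappa^2$. Each $\Psi_s$ maps $\mathcal K$ continuously into itself. The kernel value obtained by restarting from $K$ at time $s$ is
$$G_s(K)=(\Psi_{t-1}\circ\dots\circ\Psi_s(K))_{12},\qquad G_t(K)=K_{12}.$$

**Proposition 2 (Stability).** *There is a constant $\omega\in(0,1)$ with the following property. Let $\pi_s=\omega^{n_s}$, where $n_s$ counts the separating times in $\{s,\dots,t-1\}$. If $K,K+H\in\mathcal K$, then*
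$$|G_s(K+H)-G_s(K)|\le C\pi_s\min(1,\|H\|_K).\tag{1}$$
*If moreover $H$ is random with mean zero, then*
$$|\mathbb E\,G_s(K+H)-G_s(K)|\le C\pi_s\,\mathbb E\|H\|_K^2.\tag{2}$$

**Proof of Theorem 1.** Let $\hat K_s$ be the Gram matrix of $(x_s,y_s)$. Put $\bar K_s=\Psi_{s-1}(\hat K_{s-1})$ and $\varepsilon_s=\|\hat K_s-\bar K_s\|_{\bar K_s}$. Since $G_s(\bar K_s)=G_{s-1}(\hat K_{s-1})$,
$$\langle x_t,y_t\rangle-k_t=\sum_{s=1}^t\Delta_s,\qquad \Delta_s=G_s(\hat K_s)-G_s(\bar K_s).\tag{3}$$
The definition of $\tau$ gives $n_s\ge\lfloor(t-s)/\tau\rfloor$, and therefore
$$\sum_{s=1}^t\pi_s^2\le\sum_{s=1}^t\pi_s\le\frac{\tau}{1-\omega}.\tag{4}$$

Write $\mathbb E_{s-1}$ for the expectation given the states up to time $s-1$. As the weights are redrawn, $\mathbb E_{s-1}\hat K_s=\bar K_s$, and Proposition 1(a) applies conditionally to $\varepsilon_s$. In particular $\mathbb E_{s-1}\varepsilon_s^2\le C/N$, so (2) gives $|\mathbb E_{s-1}\Delta_s|\le C\pi_s/N$.

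By (1) and the same tail bound, $\Delta_s$ is conditionally sub-Gaussian with norm at most $C\pi_s/\sqrt N$. The sub-Gaussian Azuma inequality and (4) give, with probability at least $1-\delta$,
$$\mathrm{Err}_t\le C\sqrt{\tau\ell/N}+C\tau/N.$$
If $\tau\le N$, the first term absorbs the second. Otherwise we use $\mathrm{Err}_t\le2\kappa^2$. ∎

**Proof of Theorem 2.** We may assume $4t+\ell\le N$, again because $\mathrm{Err}_t\le2\kappa^2$. As in [5, 9], we reveal $W$ only along the directions that are used.

The run multiplies $W$ by the $n=4t$ vectors $(x_s,0)$, $(y_s,0)$, $(0,i_s)$, $(0,j_s)$, for $0\le s<t$. Apply the Gram–Schmidt procedure to them in chronological order. When a vector lies in the span already constructed, add a new orthogonal direction by a fixed rule instead. This produces orthonormal vectors $e_1,\dots,e_n$, where $e_p$ is determined by $We_1,\dots,We_{p-1}$ and the independent randomness.

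Given this information, the restriction of $W$ to the orthogonal complement of $e_1,\dots,e_{p-1}$ is still standard Gaussian, by induction and rotation invariance. Hence $\Gamma=[We_1,\dots,We_n]$ is a standard Gaussian $N\times n$ matrix.

If $\tilde u_s,\tilde v_s\in\mathbb R^n$ are the coordinates of $u_s,v_s$ in this basis, then $Wu_s=\Gamma\tilde u_s$ and $Wv_s=\Gamma\tilde v_s$. These coordinates depend on $\Gamma$, but Proposition 1(b) is uniform over them. So $\max_s\varepsilon_s\le C\sqrt{(t+\ell)/N}$ with probability at least $1-\delta$. Relations (1), (3) and (4) hold for every realized input sequence, and they give $\mathrm{Err}_t\le C\tau\max_s\varepsilon_s$. ∎

Appendix C proves both bounds for Random Fourier Features.

### 3.2 How long can RK replace RC?

Table 1 lists the times for which the error tends to zero in probability. The negative statements are proved in Section 4.

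| Setting | Worst-case inputs | Inputs with bounded $\tau$ |
|---|---|---|
| Redrawn, bound of [3] with $\Lambda>1$ | $t\le c\log N$ | $t\le c\log N$ |
| Redrawn | $t=o(N)$, sharp | all $t$ |
| Fixed, closed-loop inputs | $t=o(N^{1/3})$, sharp | $t=o(N)$ |
| Fixed, deterministic inputs | $t=o(N^{1/3})$; fails at $t\asymp\sqrt N$ | $t=o(N)$ |

*Table 1: Validity of the Recurrent Kernel in the chaotic regime.*

For $\Lambda<1$, the bound of [3] is already free of $t$ up to a logarithm, so the gain from Theorem 1 concerns $\Lambda\ge1$. Taking $i_s=j_s$ equal to a constant for $s\ge1$ gives a feed-forward network of depth $t$ with biases. For our activations, width $Ct\ell/\varepsilon^2$ then suffices for accuracy $\varepsilon$, where [11] requires a width exponential in $t$.

## 4 Lower bounds in the chaotic regime

**Chaotic operating points.** An input of squared norm $p(q)=q-\sigma^2V(q)$ keeps the pre-activation variance equal to $q$. Small squared distances are then multiplied at each step by $\chi(q)=\sigma^2\mathbb E f'(\sqrt qZ)^2$ [13]. We consider the following condition.

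- **(C)** There is $q_*<M^2$ with $p(q_*)>m^2$ and $\chi(q_*)>1$.

If $\sigma|f'(0)|>1$, then (C) holds for small $m$ and large $M$. Indeed, $p$ is negative near $0$ and has a largest zero $q_0>0$. The Gaussian Poincaré inequality is strict for nonlinear $f$, so $\chi(q_0)>\sigma^2V(q_0)/q_0=1$. Any $q_*$ slightly above $q_0$ works.

**Theorem 3 (Optimality).** *Assume (A1) and (C), and let $t,N\ge C$ and $\delta\le1/16$. In each case below, there are inputs satisfying (A3) for which the inequality holds with probability at least $\delta$.*

*(a) Redrawn weights, deterministic inputs, $d=4$: $\ \mathrm{Err}_t\ge c\min(1,\sqrt{t\ell/N})$.*

*(b) Fixed weights, deterministic inputs, $d=4$: $\ \mathrm{Err}_t\ge c\min(1,t\sqrt{\ell/N})$.*

*(c) Fixed weights, closed-loop inputs, $d\le t$: $\ \mathrm{Err}_t\ge c\min(1,t\sqrt{(t+\ell)/N})$.*

**Proof.** We construct inputs that the kernel distinguishes but the reservoir does not. This is Le Cam's two-point method; see [14] for its use in fluctuation lower bounds.

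The Bretagnolle–Huber inequality states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$ [15]. Suppose that two choices of inputs give laws $P,Q$ for $\langle x_t,y_t\rangle$ and kernel values $k,k'$. Then one of the two choices satisfies
$$\mathbb P\big(\mathrm{Err}_t\ge|k-k'|/2\big)\ge\tfrac14e^{-\mathrm{KL}(P\|Q)}.\tag{5}$$

*Step 1: the inputs.* The function $\chi$ is real-analytic on $(0,\infty)$. If it were constant, uniqueness of the Laplace transform would make the even function $f'^2$ constant, which (A1) excludes. After moving $q_*$ slightly, we may therefore assume $\chi'(q_*)\ne0$.

Let $e_0,\dots,e_3$ be the basis of $\mathbb R^4$, $w=\lfloor t/2\rfloor$ and $p_0(q)=q-\sigma^2V(q_*)$. For $q$ near $q_*$, define the inputs $\mathcal I(q)$ by
$$\begin{aligned}
&i_0=j_0=\sqrt{q_*}\,e_0, && i_s=j_s=\sqrt{p(q_*)}\,e_0\quad(0<s<w),\\
&i_w=\sqrt{p_0(q)}\,e_1, && j_w=\sqrt{p_0(q)}\,(\cos\vartheta\,e_1+\sin\vartheta\,e_2),\\
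&i_s=j_s=\sqrt{p(q)}\,e_3\quad(s>w).
\end{aligned}$$
The angle $\vartheta$ is chosen below and does not depend on $q$.

For $s\ge w$, the matrix $\sigma^2K_s+U_s$ has diagonal entries $q$. Write $1-z_s$ for its correlation. Then $z_w=p_0(q)(1-\cos\vartheta)/q$, and Gaussian integration by parts gives
$$z_{s+1}=z_s\,\chi(q,z_s),\qquad k_t(q)=V(q)-qz_t/\sigma^2,$$
where
$$\chi(q,z)=\sigma^2\int_0^1\mathbb E_{1-\xi z}\big[f'(\sqrt qZ_1)f'(\sqrt qZ_2)\big]\,d\xi .$$
Here $\mathbb E_\rho$ refers to standard Gaussians with correlation $\rho$. By (A1), $\chi(q,z)$ is $C^1$ up to $z=0$, and $\chi(q,0)=\chi(q)$.

*Step 2: sensitivity of the kernel.* Choose a small constant $a\le p(q_*)/q_*$ such that, on the rectangle $|q-q_*|\le a$, $0\le z\le a$,
$$\chi\ge1+a,\qquad|\partial_q\log\chi|\ge a,\qquad|z\,\partial_z\log\chi|\le\tfrac12 .$$
At $q=q_*$, run the increasing map $z\mapsto z\chi(q_*,z)$ backwards from $z_t=a/2$. This determines $z_w\in(0,a/2]$, and hence $\vartheta$.

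Now vary $q$ and put $D_s=\partial_q\log z_s$. Then $|D_w|\le C$ and
$$D_{s+1}=(1+z_s\,\partial_z\log\chi)\,D_s+\partial_q\log\chi .$$
As long as $z_w,\dots,z_t\le a$, we have $z_s\le a(1+a)^{s-t}$. Every product of consecutive factors $1+z_s\partial_z\log\chi$ then lies in $[c,C]$. Since $\partial_q\log\chi$ has constant sign, we obtain $|D_s|\le Ct$ for all $s$, and $|D_t|\ge ct-C$.

The upper bound and continuity show that each $z_s$ changes by less than a factor $2$ when $|q-q_*|\le c/t$. The orbit thus stays in the rectangle, with $z_t\ge a/4$. For $t\ge C$, the lower bound gives $|\partial_qk_t|\ge ct$, and so
$$|k_t(q)-k_t(q_*)|\ge c\,t\,|q-q_*|\qquad\text{for }|q-q_*|\le c/t.\tag{6}$$

*Step 3: parts (a) and (b).* For the reservoir, replacing $\mathcal I(q_*)$ by $\mathcal I(q_*+\eta)$ amounts to multiplying some columns of the input weights by $1+O(\eta)$. Each such column contributes at most $CN\eta^2$ to the Kullback–Leibler divergence. There are three of them with fixed weights, and at most $t+1$ with redrawn weights.

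Take $\eta=c\min(1/t,\sqrt{\ell/(Nt)})$ for (a), and $\eta=c\min(1/t,\sqrt{\ell/N})$ for (b). By data processing, $\mathrm{KL}(P\|Q)\le\ell/2$. The right side of (5) is then at least $\sqrt\delta/4\ge\delta$, and (6) concludes.

*Step 4: part (c).* In view of (b), it suffices to produce an error $c\min(1,t^{3/2}/\sqrt N)$ with probability $1/4$. Put
$$n=\min\big(\lfloor(w-1)/3\rfloor,\lfloor N^{1/3}\rfloor\big),\qquad q=q_*+c\min\big(1/t,\sqrt{n/N}\big).$$
By (6), the gap $E=|k_t(q)-k_t(q_*)|$ is at least $c\min(1,t^{3/2}/\sqrt N)$. Define
$$\lambda_1^2=\lambda_2^2=p_0(q_*)/p_0(q),\qquad\lambda_3^2=p(q_*)/p(q).$$
If the constant in $q$ is small enough, then $|\lambda_b^2-1|\le\frac12\sqrt{n/N}$ for $b=1,2,3$.

Add three blocks of $n$ input coordinates. At each time $s=1,\dots,3n$, add $\zeta$ times the $s$-th new basis vector to both inputs, with $\zeta>0$ small. The observed products reveal the corresponding blocks $A_1,A_2,A_3\in\mathbb R^{N\times n}$ of $W_{\rm in}$.

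Draw independent variables $L_1,L_2,L_3$, each distributed as the norm of a standard Gaussian vector in $\mathbb R^N$. Let $\mathcal E$ be the event that, for each $b$, the number $\lambda_bL_b$ lies between the extreme singular values of $A_b$. We claim that $\mathbb P(\mathcal E)\ge0.9$ when $t,N\ge C$.

To see this, write $A_b=[g,A']$ and $h=A'^\top g/\|g\|\sim\mathcal N(0,I_{n-1})$. The images of the unit vectors $(1,\pm h/\|h\|)/\sqrt2$ under $A_b$ have squared norms
$$\tfrac12\big[(\|g\|\pm\|h\|)^2+Y\big],$$
where $Y$ is chi-square with $N-1$ degrees of freedom. As $n$ and $N/n$ tend to infinity, these equal $N\pm(1+o_{\mathbb P}(1))\sqrt{Nn}$. On the other hand, $|\lambda_b^2L_b^2-N|\le(\frac12+o_{\mathbb P}(1))\sqrt{Nn}$. This proves the claim.

Choose a unit vector $\tilde e_b$ in block $b$, as a function of $(A_b^\top A_b,L_b)$, such that $\|A_b\tilde e_b\|=\lambda_bL_b$ whenever this is possible. From time $w$ on, feed $\mathcal I(q)$ with $\tilde e_b$ in place of $e_b$. As $\zeta\to0$, the kernel of this run tends to $k_t(q)$.

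By left rotation invariance, the direction of $A_b\tilde e_b$ is uniform and independent of $(A_b^\top A_b,L_b)$. The vectors $\tilde g_b=L_bA_b\tilde e_b/\|A_b\tilde e_b\|$ are therefore independent standard Gaussians, independent of $W_{\rm res}$ and $W_{\rm in}e_0$.

Let $S$ be the final inner product produced by $\mathcal I(q_*)$ when columns $1,2,3$ of the input weights are $\tilde g_1,\tilde g_2,\tilde g_3$. On $\mathcal E$ we have $A_b\tilde e_b=\lambda_b\tilde g_b$, so the inner product of the closed-loop run tends to $S$ as $\zeta\to0$.

If $\mathbb P(|S-k_t(q_*)|\ge E/2)\ge1/2$, the inputs $\mathcal I(q_*)$ give the required error. Otherwise, the event $\mathcal E\cap\{|S-k_t(q)|>E/2\}$ has probability at least $0.4$. For small $\zeta$, the closed-loop run then has error at least $E/3$ with probability at least $1/4$. ∎

**The role of (A2).** Without this assumption, no bound polynomial in $t$ can hold at every gain. An example is $f=\tanh^3$.

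**Theorem 4 (Necessity).** *Suppose that $f$ satisfies (A1) but not (A2). There are $\sigma,m,M$ such that the following holds for all large $N$, with fixed or redrawn weights. For some deterministic inputs satisfying (A3) and some $t\le C\log N$, we have $\mathrm{Err}_t\ge c$ with probability at least $1/8$.*

**Proof.** Pick $q_*$ with $q_*V'(q_*)>V(q_*)$, and choose $\sigma^2$ strictly between $1/V'(q_*)$ and $q_*/V(q_*)$. Then $p(q_*)>0$, and we take $m^2<p(q_*)$ and $M^2>q_*$.

Feed $i_0=j_0=\sqrt{q_0}\,e_0$, followed by $i_s=j_s=\sqrt{p(q_*)}\,e_1$. The variances obey $q_{s+1}=\sigma^2V(q_s)+p(q_*)$, and $k_t=(q_t-p(q_*))/\sigma^2$.

The fixed point $q_*$ has slope $\sigma^2V'(q_*)>1$. The orbits started at $q_*$ and $q_*+cN^{-1/2}$ therefore differ by a constant at some time $t\le C\log N$. The two choices differ by the rescaling of one column, which has divergence at most $\log2$ for small $c$. Inequality (5) concludes. ∎

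## 5 Conclusion

For sigmoid activations and Random Fourier Features, chaos costs only a polynomial factor in time in the approximation of a reservoir by its Recurrent Kernel. For sigmoids, we determined this factor for redrawn weights, and for fixed weights with closed-loop inputs.

One case is not fully resolved. For fixed weights and deterministic inputs, our bounds match when $\delta\le e^{-t}$, but differ by a factor $\sqrt t$ at constant confidence. We also do not treat sigmoids with vanishing inputs and no bias, non-smooth activations, or structured weights.

## A Relative error of one update

The matrix $\Phi(\Sigma)$ degenerates as $v\to\pm u$. We remove this degeneracy with a divided difference.

Let $u,v$ have norms in $[m,R]$ and Gram matrix $\Sigma$, and put $X=(f(\langle g,u\rangle),f(\langle g,v\rangle))^\top$ for a standard Gaussian $g$. Replacing $v$ by $-v$ only changes the sign of the second coordinate of $X$, so we may assume $\langle u,v\rangle\ge0$. Write $v=u+\lambda e$ with $\lambda\ge0$ and $\|e\|=1$. Define
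$$B(h,h')=\int_0^1f'(h+\xi(h'-h))\,d\xi,\qquad\phi_1=f(\langle g,u\rangle),\qquad\phi_2=\langle g,e\rangle\,B(\langle g,u\rangle,\langle g,v\rangle).$$
Then $X=(\phi_1,\phi_1+\lambda\phi_2)^\top$. The function $B$ is bounded and Lipschitz, and $\|\phi\|^2\le C(1+\langle g,e\rangle^2)$.

**Lemma 1.** $\mathbb E[\phi\phi^\top]\succeq cI$.

**Proof.** By rotation invariance, we may take $u,e\in\mathbb R^2$. The admissible triples $(u,e,\lambda)$, including those with $\lambda=0$, form a compact set on which $\mathbb E[\phi\phi^\top]$ is continuous. It suffices to show that $\phi_1,\phi_2$ are linearly independent functions of $g$.

If $e$ is not parallel to $u$, then $\phi_1$ is a nonzero function of $\langle g,u\rangle$ alone, and $\phi_2$ is not such a function.

If $e$ is parallel to $u$ and $\lambda>0$, a linear relation gives $f(\nu h)=\mu f(h)$ for some $\nu>1$ and some $\mu$. The case $|\mu|>1$ contradicts boundedness. If $|\mu|\le1$, then $|f(h)|\le|f(\nu^{-n}h)|\to0$, so $f=0$.

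If $e$ is parallel to $u$ and $\lambda=0$, a linear relation gives $hf'(h)=\mu f(h)$. Then $f$ is a multiple of $h^\mu$ on $(0,\infty)$, which (A1) excludes. ∎

Since $X$ is a deterministic linear image of $\phi$, Lemma 1 gives
$$\varepsilon(u,v)\le C\Big\|\frac1N\sum_r\phi(g_r)\phi(g_r)^\top-\mathbb E[\phi\phi^\top]\Big\|_{\rm op},\qquad\mathbb E\|XX^\top\|_{\Phi(\Sigma)}^2\le C.\tag{7}$$
For a matrix $K$ with correlation $\rho=K_{12}/\sqrt{K_{11}K_{22}}$, write $\theta(K)=\sqrt{1-\rho^2}$. We have
$$\kappa^2\,\theta(\Phi(\Sigma))^2\ge\min_\mu\mathbb E(\lambda\phi_2-\mu\phi_1)^2\ge c\lambda^2.$$
Hence, for either sign of $\langle u,v\rangle$,
$$\theta(\Phi(\Sigma))\ge c\min(\|u-v\|,\|u+v\|)\ge c\,|\Sigma_{11}-\Sigma_{22}|.\tag{8}$$

The next lemma uses standard tools: symmetrization, nets, and the inequalities of Bernstein and Sudakov–Fernique [16].

**Lemma 2.** *Let $\psi:\mathbb R^2\to\mathbb R$ be bounded and Lipschitz, and put $\bar g=(1,g)\in\mathbb R^{1+n}$ and $J_{u,v}(g)=\psi(\langle g,u\rangle,\langle g,v\rangle)\,\bar g\bar g^\top$. If $n+\ell\le N$, then with probability at least $1-\delta$,*
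$$\sup_{\|u\|,\|v\|\le R}\Big\|\frac1N\sum_rJ_{u,v}(g_r)-\mathbb EJ_{u,v}\Big\|_{\rm op}\le C_{\psi,R}\sqrt{\frac{n+\ell}{N}}.$$

**Proof.** Fix a unit vector $a\in\mathbb R^{1+n}$. Put $\xi_r=\langle a,\bar g_r\rangle^2$, $\psi_r=\psi(\langle g_r,u\rangle,\langle g_r,v\rangle)$ and
$$S_a=\sup_{u,v}\Big|\sum_r(\xi_r\psi_r-\mathbb E\,\xi_r\psi_r)\Big|.$$
Let $\gamma_r,\gamma_r'$ be independent standard Gaussians. Symmetrization gives $\mathbb ES_a\le C\,\mathbb E\sup_{u,v}|\sum_r\gamma_r\xi_r\psi_r|$. Given the $g_r$, this Gaussian process has increments dominated in $L^2$ by those of
$$\mathrm{Lip}(\psi)\sum_r\xi_r\big(\gamma_r\langle g_r,u\rangle+\gamma_r'\langle g_r,v\rangle\big).$$
Separating the value at $u=v=0$ and applying Sudakov–Fernique, we find
$$\mathbb ES_a\le C\sqrt N+C\,\mathbb E\Big\|\sum_r\gamma_r\xi_rg_r\Big\|\le C\sqrt{Nn}.$$

Replacing $g_r$ by an independent copy changes $S_a$ by at most $C(\xi_r+\xi_r')$. The Doob martingale of $S_a$ therefore has increments bounded by $C(1+\xi_r)$, which are conditionally sub-exponential. Bernstein's inequality gives $S_a\le\mathbb ES_a+C(\sqrt{Nx}+x)$ with probability at least $1-e^{-x}$.

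Take $x=\ell+(n+1)\log9$, and a union bound over a $1/4$-net of unit vectors $a$ with at most $9^{n+1}$ points. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. ∎

**Proof of Proposition 1.** The entries of $\phi\phi^\top$ have bounded sub-exponential norms, so (a) follows from (7) and Bernstein's inequality. For (b), apply Lemma 2 with $\psi(h,h')$ equal to $f(h)^2$, $f(h)B(h,h')$ and $B(h,h')^2$. Testing the three matrices against the unit vectors $(1,0)$ and $(0,e)$ controls all the entries in (7). ∎

## B Stability of the kernel recursion

We prove Proposition 2 using complex perturbations, so that Cauchy's estimates also provide the second-order bound (2).

Let $d_{\mathbb D}$ be the hyperbolic distance on the unit disc $\mathbb D$, with length element $|dz|/(1-|z|^2)$. By the Schwarz–Pick lemma, a holomorphic map $\mathbb D\to\mathbb D$ does not increase $d_{\mathbb D}$. A holomorphic map $\mathbb D\to\omega\mathbb D$ contracts it by the factor $\omega$, since $z\mapsto\omega z$ does.

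Let $K\succ0$ have correlation $\rho$, and put $\theta=\theta(K)$. We write a nearby complex symmetric matrix $\tilde K=K+H$ as
$$\tilde K_{aa}=K_{aa}(1+\epsilon_a),\qquad\tilde K_{12}=z\sqrt{K_{11}K_{22}}\,\sqrt{(1+\epsilon_1)(1+\epsilon_2)}.$$
We measure the errors on the norms, on their balance and on the correlation by
$$\mathsf n=\max(|\epsilon_1|,|\epsilon_2|),\qquad\mathsf b=|\epsilon_1-\epsilon_2|/\theta,\qquad\mathsf h=d_{\mathbb D}(z,\rho).$$

**Lemma 3.** *If either $\|H\|_K$ or $\mathsf n+\mathsf b+\mathsf h$ is below a small absolute constant, then the two are comparable up to absolute constants.*

**Proof.** After a diagonal congruence, $K_{11}=K_{22}=1$ and $\rho\ge0$. In the basis $(1,\pm1)/\sqrt2$ we have $K=\mathrm{diag}(1+\rho,1-\rho)$, and $1-\rho\asymp\theta^2$. With $\bar\epsilon=(\epsilon_1+\epsilon_2)/2$, the entries of $H$ in this basis satisfy $H_{++}=2\bar\epsilon-H_{--}$ and $H_{+-}=(\epsilon_1-\epsilon_2)/2$. Hence
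$$\|H\|_K\asymp\mathsf n+\mathsf b+|H_{--}|/\theta^2 .$$
Under either hypothesis, $\mathsf n+\mathsf b$ is small. Then $S=\sqrt{(1+\epsilon_1)(1+\epsilon_2)}=1+\bar\epsilon+O(\theta^2\mathsf b^2)$, and
$$H_{--}=\bar\epsilon+\rho-zS=(1-\rho)\bar\epsilon-(z-\rho)S+O(\theta^2\mathsf b^2).$$
So $\|H\|_K\asymp\mathsf n+\mathsf b+|z-\rho|/\theta^2$. Finally, $|z-\rho|/\theta^2\asymp\mathsf h$ when either is small. ∎

The Gaussian density $\varphi_\Sigma$ is holomorphic in $\Sigma$ on the complex symmetric matrices with positive definite real part. As $f$ is bounded, the formula $\Phi(\Sigma)=\int f(h)f(h)^\top\varphi_\Sigma(h)\,dh$ extends $\Phi$ holomorphically to this domain. In the same way, $V$ extends to $\mathrm{Re}\,q>0$. By the identity theorem, $\Phi(\Sigma)_{aa}=V(\Sigma_{aa})$ remains true.

**Lemma 4.** *There are constants $0<\gamma<\omega<1$ with the following property. Let $K\in\mathcal K$ be positive definite, and suppose $\mathsf n+\mathsf b+\mathsf h\le c$. Then $K'=\Psi_s(K)$ is positive definite, and the errors of $\Psi_s(\tilde K)$ relative to $K'$ satisfy*
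$$\mathsf n'\le\gamma\mathsf n,\qquad\mathsf b'\le\gamma\mathsf b+C\mathsf n,\qquad\mathsf h'\le\omega_s\mathsf h+C(\mathsf n+\mathsf b).$$
*Here $\omega_s=\omega$ if $s$ is separating, and $\omega_s=1$ otherwise.*

**Proof.** Realize $K$ as the Gram matrix of two vectors $x,y$. Put $u=(\sigma x,i_s)$ and $v=(\sigma y,j_s)$, with Gram matrix $\Sigma=\sigma^2K+U_s\succ0$. By (8), $K'\succ0$. Let $\rho'$ be its correlation and $\theta'=\theta(K')$. Set
$$q_a=\Sigma_{aa}\in[m^2,R^2],\qquad\alpha_a=\frac{\sigma^2K_{aa}}{q_a}\le\alpha_0:=\frac{\sigma^2\kappa^2}{\sigma^2\kappa^2+m^2}<1.$$

*Step 1: a crude bound.* Put $\tilde\Sigma=\Sigma+\sigma^2H$, so that $\|\tilde\Sigma-\Sigma\|_\Sigma\le\|H\|_K$. In coordinates where $\Sigma=I$, and for small $\|H\|_K$,
$$|\varphi_{\tilde\Sigma}(h)/\varphi_\Sigma(h)-1|\le C\|H\|_K(1+\|h\|^2)e^{\|h\|^2/8}.$$
The Cauchy–Schwarz inequality and the second part of (7) give
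$$\|\Psi_s(\tilde K)-K'\|_{K'}\le C\|H\|_K.\tag{9}$$
By Lemma 3, the coordinates $\epsilon_1',\epsilon_2',z'$ of $\Psi_s(\tilde K)$ are well defined.

*Step 2: the correlation at fixed norms.* Let $(c_n(q))_n$ be the coefficients of $f(\sqrt q\,\cdot)/\sqrt{V(q)}$ in the orthonormal Hermite basis. They form a unit vector of $\ell^2$ that depends continuously on $q$, and $c_0=0$ because $f$ is odd. Hence
$$F(w)=\sum_{n\ge1}c_n(q_1)c_n(q_2)w^n\qquad\text{satisfies}\qquad|F(w)|\le|w|\quad(|w|\le1).$$
When $\epsilon_1=\epsilon_2=0$, Mehler's formula and the identity theorem give
$$z'=T(z):=F(\alpha z+\beta),\qquad\alpha=\sqrt{\alpha_1\alpha_2},\qquad\beta=\langle i_s,j_s\rangle/\sqrt{q_1q_2}.$$
Since $|\beta|\le\sqrt{(1-\alpha_1)(1-\alpha_2)}$, we have $\alpha+|\beta|\le1$. So $T$ maps $\mathbb D$ into $\mathbb D$.

Suppose now that $s$ is separating. The admissible values of $(K_{11},K_{22},U_s,z)$, with $K_{aa}\in[0,\kappa^2]$ and $|z|\le1$, form a compact set on which $T(z)$ is continuous. We show that $|T(z)|<1$ on this set.

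If $|T(z)|=1$, then $|\alpha z+\beta|=1$. As $\alpha<1$, this forces $\beta\ne0$ and $\alpha z+\beta=\alpha z_0+\beta$ with $z_0=\operatorname{sign}\beta$. But $T(z_0)$ is the correlation of $\Psi_s(K^\circ)$ for a real matrix $K^\circ\in\mathcal K$, and (8) gives $\theta(\Psi_s(K^\circ))\ge cm>0$. This is a contradiction.

By compactness, $|T|<\omega$ at separating times, for a constant $\omega<1$. In all cases, the Schwarz–Pick lemma gives
$$d_{\mathbb D}(T(z),\rho')\le\omega_s\mathsf h.\tag{10}$$

*Step 3: the effect of the norms on the correlation.* View $z'$ as a function $z'(\epsilon,z)$. By (9) and Lemma 3, there is $c_1>0$ such that $|z'-\rho'|\le\theta'^2/4$ whenever $\mathsf n+\mathsf b\le c_1$ and $\mathsf h\le c_1$.

The function $\zeta\mapsto z'(\zeta\epsilon,z)-T(z)$ is holomorphic for $|\zeta|<c_1/(\mathsf n+\mathsf b)$. It vanishes at $0$ and is bounded by $\theta'^2/2$. The Schwarz lemma therefore gives
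$$|z'(\epsilon,z)-T(z)|\le C\theta'^2(\mathsf n+\mathsf b).$$
Both points lie in the disc $|w-\rho'|\le\theta'^2/4$, where $1-|w|^2\ge\theta'^2/4$. Their hyperbolic distance is thus at most $C(\mathsf n+\mathsf b)$. Together with (10), this proves the bound on $\mathsf h'$.

*Step 4: the norms.* We have $\epsilon_a'=Q(q_a,\alpha_a\epsilon_a)$, where $Q(q,w)=V(q(1+w))/V(q)-1$. Thus $Q(q,0)=0$ and $\partial_wQ(q,0)=qV'(q)/V(q)$. This derivative is at most $1$ by (A2). It is at least $-1/2$, because $qV'(q)=\frac12\mathbb E[(Z^2-1)f(\sqrt qZ)^2]$.

Fix $\gamma\in(\sqrt{\alpha_0},1)$, and increase $\omega$ if necessary so that $\gamma<\omega<1$. For $q\in[m^2,R^2]$ and $|w|\le c$,
$$|\partial_wQ|\le\gamma/\sqrt{\alpha_0},\qquad|\partial_qQ|\le C|w|.$$
It follows that $\mathsf n'\le\gamma\mathsf n$, and that
$$|\epsilon_1'-\epsilon_2'|\le\frac{\gamma\alpha_1}{\sqrt{\alpha_0}}\,|\epsilon_1-\epsilon_2|+C\big(|\alpha_1-\alpha_2|+|q_1-q_2|\big)\mathsf n.\tag{11}$$
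We compare each term with $\theta'$.

- Since $|F(w)|\le|w|$, we have $\theta'\ge\theta(\Sigma)$. Moreover,
$$\theta(\Sigma)=\min_\mu\frac{\|u-\mu v\|}{\|u\|}\ge\min_\mu\frac{\sigma\|x-\mu y\|}{\|u\|}=\sqrt{\alpha_1}\,\theta.$$
- The matrix $uu^\top/q_1-vv^\top/q_2$ has nonzero eigenvalues $\pm\theta(\Sigma)$. Its trace against the projection onto the reservoir coordinates is $\alpha_1-\alpha_2$. Hence $|\alpha_1-\alpha_2|\le\theta(\Sigma)\le\theta'$.
- By (8), $|q_1-q_2|\le C\theta'$.

Dividing (11) by $\theta'$ gives $\mathsf b'\le\gamma\mathsf b+C\mathsf n$. ∎

**Proof of Proposition 2.** With $C\ge1$ the constant of Lemma 4, put
$$A_1=\frac{C}{\omega-\gamma},\qquad A_2=\frac{C(1+A_1)}{\omega-\gamma},\qquad\mathcal L=\mathsf h+A_1\mathsf b+A_2\mathsf n.$$
Lemma 4 gives $\mathcal L'\le\omega_s\mathcal L$. A small error therefore stays small, and the lemma can be iterated any number of times. By Lemma 3, for positive definite $K\in\mathcal K$, the function $H\mapsto G_s(K+H)$ is holomorphic on a ball $\|H\|_K<c_0$, where it satisfies
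$$|G_s(K+H)-G_s(K)|\le C\pi_s\|H\|_K.\tag{12}$$

Next we show that the oscillation of $G_s$ on $\mathcal K$ is at most $C\pi_s$. This is clear if $\pi_s=1$. Otherwise, let $s'\ge s$ be the first separating time. By (8), $\Psi_{s'}$ maps $\mathcal K$ into the convex set $\{K\in\mathcal K:K\succeq cI\}$. By (12), $G_{s'+1}$ is Lipschitz on this set for the operator norm, with constant $C\pi_{s'+1}=C\pi_s/\omega$. The oscillation bound follows, and together with (12) it proves (1) for $K\succ0$.

Cauchy's estimates applied to (12) give $|DG_s(K)H|\le C\pi_s\|H\|_K$ for all $H$. For $\|H\|_K\le c_0/2$, they also give
$$|G_s(K+H)-G_s(K)-DG_s(K)H|\le C\pi_s\|H\|_K^2 .$$
The oscillation bound extends this inequality to all $H$ with $K+H\in\mathcal K$. Taking expectations proves (2) for $K\succ0$.

If $K$ is singular, apply these results to $K_\eta=(1-\eta)K+\eta\kappa^2I$ and $H_\eta=(1-\eta)H$. Since $\|H_\eta\|_{K_\eta}\le\|H\|_K$ and $G_s$ is bounded and continuous, we may let $\eta\to0$. ∎

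## C The translation-invariant case

With Random Fourier Features, the update is $x_{s+1}=N^{-1/2}(\cos Wu_s,\sin Wu_s)\in\mathbb R^{2N}$, where $W$ is standard Gaussian of size $N\times(2N+d)$. The states have unit norm for $s\ge1$. The translation-invariant Recurrent Kernel of [3] is $k_t=1-D_t/2$, where $D_0=0$ and
$$D_{s+1}=\Psi_s(D_s),\qquad\Psi_s(D)=2-2\exp\big(-\tfrac12(\sigma^2D+\|i_s-j_s\|^2)\big).$$
Here we fix any $m>0$ and call $s$ separating if $\|i_s-j_s\|\ge m$.

**Theorem 5 (Random Fourier Features).** *The bound of Theorem 1 holds for arbitrary deterministic inputs, with a constant that depends only on $m$. The bound of Theorem 2 holds for all closed-loop inputs of norm at most $M$, with a constant that depends on $\sigma,m,M$.*

**Proof.** We verify the two propositions for the scalar $D=\|x-y\|^2$, with $\mathcal K=[0,4]$, $\|H\|_D=|H|/D$ and $G_s=1-\frac12\Psi_{t-1}\circ\dots\circ\Psi_s$.

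For Proposition 1, write $v-u=\lambda e$ with $\|e\|=1$ and $\lambda>0$; there is no error when $u=v$. The new squared distance is the empirical mean of $Y=2-2\cos(\lambda\langle g,e\rangle)$, and $\mathbb EY=2-2e^{-\lambda^2/2}$. We have $Y/\mathbb EY\le C(1+\langle g,e\rangle^2)$ with an absolute constant, which gives part (a).

For part (b), write $Y/\lambda^2=\langle g,e\rangle^2\,\psi(\langle g,u\rangle,\langle g,v\rangle)$, where
$$\psi(h,h')=\frac{2-2\cos(h'-h)}{(h'-h)^2}$$
is bounded and Lipschitz. Since $\mathbb EY/\lambda^2\ge c$ for $\lambda\le2R$, Lemma 2 gives part (b).

For Proposition 2, observe that $\Psi_s$ maps the half-plane $\mathrm{Re}\,D>0$ holomorphically into itself. At a separating time, its image lies in the disc $|D-2|\le2e^{-m^2/2}$, a compact subset of the half-plane. By the Schwarz–Pick lemma, $\Psi_s$ does not increase the hyperbolic distance of the half-plane, and at separating times it contracts this distance by a factor $\omega(m)<1$.

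For $D>0$, the hyperbolic distance between $D$ and $D+H$ is comparable to $|H|/D$ when either is small. This gives (12). At separating times we also have $\Psi_s([0,4])\subset[2-2e^{-m^2/2},2]$, so the rest of the proof of Proposition 2 applies unchanged. The proofs in Section 3.1 now give both bounds. ∎
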